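# An Elementary Proof of the Paredes–Kouba–Bernstein Conditions for Self-Excitation of Discrete-Time Lur'e Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Paredes, Kouba, and Bernstein gave conditions under which a discrete-time Lur'e model has only bounded trajectories, almost none of which converge. Their proof rests on the center-stable manifold theorem. This paper replaces that theorem by one linear matrix equation and the scalar mean value theorem, and obtains their results under weaker hypotheses. Nonconvergence is proved for linear dynamics with a zero at 1 and a piecewise-C¹ nonlinearity that is differentiable at 0, provided that the closed-loop Jacobian is nonsingular almost everywhere and has spectral radius greater than 1 at the equilibrium. Boundedness is proved for a continuous, affinely constrained nonlinearity whose two limiting closed-loop matrices share a strict quadratic Lyapunov function.

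## I. Introduction

A self-excited system responds to a constant input with a sustained oscillation, as in aeroelastic flutter and thermoacoustic instability [1]. Such behavior is often described by a Lur'e model, in which a static nonlinearity closes the loop around a linear system. For discrete-time Lur'e models, sufficient conditions for self-excitation are given by Paredes, Kouba, and Bernstein [2]. Their central result, Theorem 3.6 of [2], gives conditions under which almost no trajectory converges, and Theorem 3.9 of [2] adds conditions for boundedness. The present paper gives a short, self-contained proof of both.

The difficult step is to show that the initial conditions whose trajectories stay near an unstable equilibrium form a set of measure zero. The closest works handle this step as follows.

- [3] treats the saturation nonlinearity, for which the dynamics near the equilibrium are linear and the trapped trajectories lie in a proper subspace.
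- [2], like [4], invokes the center-stable manifold theorem for local diffeomorphisms [5, Theorem III.7].
- [6, Theorem 4] invokes the version of that theorem for noninvertible maps [7, Theorem 5.1], and so allows a singular Jacobian at the equilibrium.
- [8] dispenses with smoothness of the manifold and constructs invariant Lipschitz graphs. This requires an invariant splitting, adapted norms, a cutoff, and the graph transform on a function space. A Lyapunov–Perron construction for stochastic iterations is given in [9].

Apart from the locally linear case, each of these proofs depends on the existence of an invariant manifold or graph. Table I compares the tools involved.

**Table I. Tools Used in the Proofs**

| Step | [2] | [6] | Present paper |
|---|---|---|---|
| Trapped set has measure zero | Center-stable manifold theorem | Center-stable manifold theorem | One linear matrix equation, Fubini's theorem |
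| Its preimages have measure zero | Inverse function theorem, Lindelöf property, change of variables | Ponomarev's theorem [10] | Mean value theorem, a Lipschitz bound |
| Trajectories are bounded | Input-to-state stability | Not considered | Triangle inequality |

The contribution of the present paper is a proof that constructs no such object. A linear matrix equation yields a quadratic form that is positive at some vector $\xi$. If two trapped trajectories initially differed by a nonzero multiple of $\xi$, then the value of the form on their difference would grow geometrically, which is impossible. The trapped set therefore meets each line parallel to $\xi$ at most once, and thus has measure zero.

The ingredients have a long history. The matrix equation is the discrete-time form of the one in Lyapunov's proof of instability by linearization [11]. Indefinite forms on pairs of trajectories are used by Lewowicz [12] and Smith [13], in Zgliczyński's proof of the stable manifold theorem [14], and, in differential form, in dominance analysis [15]. The separation of trajectories is the idea behind the classical cone argument for uniqueness of the stable manifold; here it needs no invariant splitting, adapted norm, or hyperbolicity. The passage from the trapped set to its preimages follows [2], [4].

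The proof does not need several hypotheses of [2], which are listed after Theorems 3.4 and 3.7. For Theorem 3.4, this added generality can also be obtained from [6], [10], at the cost of the center-stable manifold theorem.

Section II describes the model. Section III proves nonconvergence (Theorem 3.4) and self-excitation (Theorem 3.7), and Section IV gives two examples. Figure 1 records the logical structure.

```
Proposition 2.2 ─┐
Lemma 3.1 ───────┼──► Theorem 3.4 ──► Theorem 3.7
Lemma 3.3 ───────┘
```

*Fig. 1. Structure of the proof.*

**Nomenclature and terminology.** The Euclidean norm and its induced matrix norm are written $\|\cdot\|$, the spectral radius is $\operatorname{spr}$, and $w^*$ is the conjugate transpose of $w$. For a symmetric matrix $X$, the notation $X>0$ means that $X$ is positive definite. A *null set* is a set of Lebesgue measure zero. The preimage of $\mathcal M$ under the $k$th iterate of $f$ is $f^{-k}(\mathcal M)$.

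## II. Analysis of the Lur'e Model

Let $(A,B,C)$ be a real minimal realization, of order $n\ge2$, of the SISO transfer function $G(\mathbf z)=C(\mathbf zI-A)^{-1}B$. Minimality is used only to ensure that $C\ne0$. Given $\phi\colon\mathbb R\to\mathbb R$ and a constant input $v\in\mathbb R$, the Lur'e model is

$$
x_{k+1}=f(x_k),\qquad y_k=Cx_k,\qquad f(x)\triangleq Ax+B(\phi(Cx)+v). \tag{1}
$$

**Definition 2.1** ([2]). The model (1) is *self-excited* if, for every $v\in\mathbb R$, the sequence $(x_k)$ is bounded for every $x_0\in\mathbb R^n$ and converges only for $x_0$ in a null set.

The zero at 1 enters only through the next result.

**Proposition 2.2.** Assume that $I-A$ is nonsingular, $G(1)=0$, and $\phi$ is continuous. If $(x_k)$ converges, then $y_k\to0$.

*Proof:* The limit $x_\infty$ satisfies $x_\infty=f(x_\infty)$, that is, $x_\infty=(I-A)^{-1}B(\phi(Cx_\infty)+v)$. Hence $Cx_\infty=G(1)(\phi(Cx_\infty)+v)=0$. $\square$

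## III. Self-Excited Dynamics of the Lur'e Model

### A. Preliminary Results

Two standard facts about null sets are used.

- **(N1)** Let $\xi\in\mathbb R^n$ be nonzero. A closed subset of $\mathbb R^n$ that meets each line parallel to $\xi$ in a set of length zero is null. This is Fubini's theorem.
- **(N2)** A Lipschitz map from a null subset of $\mathbb R^n$ into $\mathbb R^n$ has null image. This follows by covering the domain with cubes of small total volume.

The following lemma provides the quadratic form.

**Lemma 3.1.** Let $F\in\mathbb R^{n\times n}$ satisfy $\operatorname{spr}(F)>1$. Then, there exist $r>1$, a symmetric $H\in\mathbb R^{n\times n}$, and $\xi\in\mathbb R^n$ such that $\xi^{\rm T}H\xi>0$ and

$$
F^{\rm T}HF-rH=I. \tag{2}
$$

*Proof:* Let $Fw=\lambda w$, where $w\in\mathbb C^n$, $\|w\|=1$, and $|\lambda|>1$. The linear map $X\mapsto F^{\rm T}XF$ on the real symmetric matrices has finitely many eigenvalues. Choose $r\in(1,|\lambda|^2)$ different from all of them, so that (2) has a real symmetric solution $H$. Multiplying (2) by $w^*$ and $w$ gives $(|\lambda|^2-r)w^*Hw=1$. If $a$ and $b$ are the real and imaginary parts of $w$, it follows that $a^{\rm T}Ha+b^{\rm T}Hb=w^*Hw>0$. Hence either $a$ or $b$ can be taken as $\xi$. $\square$

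### B. Piecewise-C¹ Functions

**Definition 3.2** ([2]). Let $\mathcal R$ be the set of points at which $\phi'$ exists and is continuous. The function $\phi$ is *PWC¹* if it is continuous, $\mathbb R\setminus\mathcal R$ has no accumulation points, and $\phi'$ has finite one-sided limits at each point of $\mathbb R\setminus\mathcal R$.

Let $\phi$ be PWC¹. Then $\mathcal R$ is open and its complement is countable. Moreover, if $\phi'(0)$ exists, then $0\in\mathcal R$, because the mean value theorem forces both one-sided limits of $\phi'$ at 0 to equal $\phi'(0)$. Define

$$
J(y)\triangleq A+\phi'(y)BC,\qquad \mathcal R_0\triangleq\{y\in\mathcal R\colon \det J(y)=0\},
$$

and note that $J$ is continuous on $\mathcal R$. If $Cx$ and $C\tilde x$ lie in an interval $\mathcal I\subseteq\mathcal R$, then the mean value theorem applied to $\phi$ gives $\eta\in\mathcal I$ such that

$$
f(x)-f(\tilde x)=J(\eta)(x-\tilde x). \tag{3}
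$$

**Lemma 3.3.** Assume that $\phi$ is PWC¹ and $\mathcal R_0$ is null. If $\mathcal M\subset\mathbb R^n$ is null, then so is $f^{-1}(\mathcal M)$.

*Proof:* The open set $\mathcal R\setminus\mathcal R_0$ is a countable union of compact intervals $\mathcal I$, and its complement is null. By (N1) with $\xi=C^{\rm T}$, the corresponding slabs $\mathcal X\triangleq\{x\colon Cx\in\mathcal I\}$ cover $\mathbb R^n$ up to a null set. For $x,\tilde x$ in one such slab, (3) gives

$$
\|x-\tilde x\|\le \Big(\max_{\eta\in\mathcal I}\|J(\eta)^{-1}\|\Big)\,\|f(x)-f(\tilde x)\|.
$$

Thus $f|_{\mathcal X}$ has a Lipschitz inverse, which maps $\mathcal M\cap f(\mathcal X)$ onto $f^{-1}(\mathcal M)\cap\mathcal X$. By (N2), each of the countably many sets $f^{-1}(\mathcal M)\cap\mathcal X$ is null. $\square$

The main result can now be proved.

**Theorem 3.4.** Assume that $I-A$ is nonsingular, $G(1)=0$, $\phi$ is PWC¹ and differentiable at 0, $\mathcal R_0$ is null, and $\operatorname{spr}(J(0))>1$. Then, for every $v\in\mathbb R$, the set of $x_0$ for which $(x_k)$ converges is null.

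*Proof:* Take $r$, $H$, and $\xi$ from Lemma 3.1 with $F=J(0)$, and define $V(z)\triangleq z^{\rm T}Hz$. By (2) and continuity, there exists $\delta>0$ such that $[-\delta,\delta]\subset\mathcal R$ and

$$
J(y)^{\rm T}HJ(y)-rH>0\quad\text{for all } y\in[-\delta,\delta]. \tag{4}
$$

It follows from (3) and (4) that

$$
V(f(x)-f(\tilde x))\ge rV(x-\tilde x)\quad\text{whenever } |Cx|,|C\tilde x|\le\delta. \tag{5}
$$

For each integer $m\ge1$, define

$$
\mathcal W_m\triangleq\{x_0\colon |y_k|\le\delta \text{ and } \|x_k\|\le m \text{ for all } k\ge0\},
$$

which is closed since $f$ is continuous. Let $x_0,\tilde x_0\in\mathcal W_m$ satisfy $x_0-\tilde x_0=t\xi$, where $t\in\mathbb R$. Iterating (5) along the two trajectories gives, for all $k\ge0$,

$$
r^kt^2V(\xi)\le V(x_k-\tilde x_k)\le4m^2\|H\|.
$$

Since $r>1$ and $V(\xi)>0$, it follows that $t=0$. Hence $\mathcal W_m$ meets each line parallel to $\xi$ at most once, and it is null by (N1).

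Repeated use of Lemma 3.3 now shows that

$$
\mathcal N\triangleq\bigcup_{m\ge1}\bigcup_{k\ge0}f^{-k}(\mathcal W_m)
$$

is null. If $(x_k)$ converges, then it is bounded, and $y_k\to0$ by Proposition 2.2. Thus some $x_k$ lies in some $\mathcal W_m$, that is, $x_0\in\mathcal N$. $\square$

Theorem 3.6 of [2] is stated in terms of $x_{\rm e}\triangleq(I-A)^{-1}Bv$. Since $Cx_{\rm e}=G(1)v=0$, its hypothesis $\operatorname{spr}(f'(x_{\rm e}))>1$ is the same as $\operatorname{spr}(J(0))>1$. Its hypothesis that $\mathcal R_0$ has no accumulation points makes $\mathcal R_0$ countable and thus null. Theorem 3.4 therefore contains that theorem, and does not need its further hypotheses that $\phi(0)=0$ and $f'(x_{\rm e})$ is nonsingular.

**Remark 3.5.** Under the hypotheses of Theorem 3.4, the proof also bounds the amplitude of the response from below. Let $r>1$, let $H$ be any symmetric matrix with a positive eigenvalue, and let $\delta>0$ satisfy $[-\delta,\delta]\subset\mathcal R$ and (4). The resulting set $\mathcal N$ is null, and every bounded trajectory with $x_0\notin\mathcal N$ satisfies $|y_k|>\delta$ for infinitely many $k$.

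### C. Boundedness of Solutions of the Lur'e Model

**Definition 3.6** ([2]). Let $\alpha_{\rm l},\alpha_{\rm h}\in\mathbb R$. The function $\phi$ is *affinely constrained by* $(\alpha_{\rm l},\alpha_{\rm h})$ if, for some $s_{\rm l}<s_{\rm h}$, the function $\phi(y)-\alpha_{\rm l}y$ is bounded on $(-\infty,s_{\rm l}]$ and the function $\phi(y)-\alpha_{\rm h}y$ is bounded on $[s_{\rm h},\infty)$.

**Theorem 3.7.** Let $\phi$ be continuous and affinely constrained by $(\alpha_{\rm l},\alpha_{\rm h})$, and define $A_{\rm l}\triangleq A+\alpha_{\rm l}BC$ and $A_{\rm h}\triangleq A+\alpha_{\rm h}BC$. Assume that some $P>0$ satisfies

$$
P-A_{\rm l}^{\rm T}PA_{\rm l}>0,\qquad P-A_{\rm h}^{\rm T}PA_{\rm h}>0. \tag{6}
$$

Then:

*i)* $(x_k)$ is bounded for every $v\in\mathbb R$ and every $x_0\in\mathbb R^n$.

*ii)* If the hypotheses of Theorem 3.4 also hold, then (1) is self-excited.

*Proof:* To prove *i)*, let $\|x\|_P\triangleq(x^{\rm T}Px)^{1/2}$. By (6), the induced norms of $A_{\rm l}$ and $A_{\rm h}$ are at most some $q<1$. Define $\psi(y)\triangleq\phi(y)-\alpha_{\rm l}y$ for $y<0$ and $\psi(y)\triangleq\phi(y)-\alpha_{\rm h}y$ for $y\ge0$. Since $\psi$ is continuous and is bounded outside a compact interval, $c\triangleq\sup_y\|B(\psi(y)+v)\|_P$ is finite. For each $x$, the vector $f(x)-B(\psi(Cx)+v)$ equals $A_{\rm l}x$ or $A_{\rm h}x$, and so

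$$
\|f(x)\|_P\le q\|x\|_P+c.
$$

By induction, $\|x_k\|_P\le\|x_0\|_P+c/(1-q)$ for all $k\ge0$.

Statement *ii)* combines *i)* with Theorem 3.4. $\square$

Theorem 3.7 contains Theorem 3.9 of [2], and does not need its further hypotheses that $A$ is asymptotically stable and $P-A^{\rm T}PA>0$. If $\phi$ is bounded and $\operatorname{spr}(A)<1$, then (6) holds with $\alpha_{\rm l}=\alpha_{\rm h}=0$ and $P=\sum_{k\ge0}(A^{\rm T})^kA^k$. This recovers Corollary 3.11 of [2].

## IV. Numerical Examples

Both examples use $B=[1\ \ 0]^{\rm T}$ and $C=[1\ \ {-1}]$. In each, $\operatorname{spr}(A)<1$, $G(1)=0$, and $\phi$ is bounded, PWC¹, and differentiable at 0.

**Example 4.1.** *This example has a singular Jacobian at the equilibrium and illustrates Remark 3.5.* Let $G(\mathbf z)=(\mathbf z-1)/(\mathbf z^2+\mathbf z+0.5)$ and $\phi(y)=-\frac12\tanh y$. With $\tau\triangleq\frac12\tanh^2y$,

$$
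A=\begin{bmatrix}-1&-0.5\\1&0\end{bmatrix},\qquad J(y)=\begin{bmatrix}\tau-1.5&-\tau\\1&0\end{bmatrix}.
$$

Since $\det J(y)=\tau$, it follows that $\mathcal R_0=\{0\}$, and so Theorem 3.9 of [2] does not apply. However, $\operatorname{spr}(J(0))=1.5$, and Theorem 3.7 shows that (1) is self-excited.

Next, let $H=\operatorname{diag}(4,-1)$. The matrix

$$
J(y)^{\rm T}HJ(y)-H=\begin{bmatrix}(3-2\tau)^2-5&2\tau(3-2\tau)\\2\tau(3-2\tau)&4\tau^2+1\end{bmatrix}
$$

has determinant $4(1-4\tau)(1+\tau)$. It is thus positive definite when $\tau<1/4$, that is, when $|y|<\delta_0\triangleq\ln(1+\sqrt2)$. By compactness, for each $\delta\in(0,\delta_0)$, (4) holds with some $r>1$. Applying Remark 3.5 along a sequence $\delta\uparrow\delta_0$ gives, for every $v$ and almost every $x_0$,

$$
\limsup_{k\to\infty}|y_k|\ge\ln(1+\sqrt2)\approx0.88. \qquad\Diamond
$$

**Example 4.2.** *This example shows that the hypothesis on $\mathcal R_0$ cannot be dropped;* a similar collapse for gradient descent appears in [6, Remark 6]. Let $v=0$, $\phi(y)=2y\max\{0,1-y^2\}$, and $G(\mathbf z)=(\mathbf z-1)/\mathbf z^2$, with

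$$
A=\begin{bmatrix}0&0\\1&0\end{bmatrix},\qquad J(0)=\begin{bmatrix}2&-2\\1&0\end{bmatrix}.
$$

Then $\operatorname{spr}(J(0))=\sqrt2$. The only hypothesis of Theorems 3.4 and 3.7 that fails is the one on $\mathcal R_0$, which contains every $y$ with $|y|>1$. If $x_0=[a\ \ b]^{\rm T}$, where $|a|>1$ and $|a-b|>1$, then $x_1=[0\ \ a]^{\rm T}$ and $x_k=0$ for all $k\ge2$. Hence the trajectory converges for a nonempty open set of initial conditions. $\Diamond$

## V. Conclusions and Future Work

The nonconvergence and self-excitation theorems of [2] were proved, under weaker hypotheses, without invariant manifolds. Nonconvergence follows from the identity (3) and the matrix equation (2), and boundedness follows from the triangle inequality in a weighted norm. For fixed $r$ and $\delta$, condition (4) is linear in $H$. A natural next question is how closely the largest feasible $\delta$ approximates the true amplitude of the oscillation.
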